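# Counting the Experts in a Growing Ensemble of Refitted Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to forecast a non-stationary series is to start a fresh fit of some model in every epoch, and to track the best sequence of fits. Existing regret bounds treat the resulting $q$ experts as unrelated, although they apply one estimator to nested data. We ask how many experts such an ensemble really contains. For a stable estimator which depends on $d\le\infty$ sample moments, and comparison sequences with $M$ segments, the answer is $K=\min(d,\ln M,\ln q)$. Over $n\ge MK^2$ steps, the worst-case minimax tracking regret is $\sqrt{(Mn/2)\ln K}+O(\sqrt{Mn})$, and an efficient forecaster attains it. For exp-concave losses, with a refit at every step, the price of a switch falls from $2\ln n$ to $\frac32\ln n$ whatever the dimension of the model. This constant is also sharp.

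## 1 Introduction

Anyone fitting a model to a changing process must decide how far back the relevant data go. Shalizi, Jacobs, Klinkner and Clauset [20] proposed leaving the decision to an online learner. Every $\tau$ steps a new copy of the model is started, and each copy is continually refitted to all the data since its own start date. The fixed shares algorithm [13] then combines the copies. Against any sequence of experts with at most $m=M-1$ switches, the regret is about

$$\sqrt{\tfrac{mn}{2}\big(\ln q+\ln(en/m)\big)},$$

where $q\approx n/\tau$ is the final size of the ensemble. Later methods give $O(\sqrt{Mn\ln q})$, which is the optimal order for arbitrary experts [18].

These experts are not arbitrary, however. Two of them started a year apart, fifty years ago, have seen nearly the same data, and any reasonable estimator will make nearly the same forecast from both. None of the bounds above uses this overlap. Simply discarding near-duplicates is costly, since an error of $\epsilon$ per step accumulates to $\epsilon n$.

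We determine what the overlap is worth. Our assumption is that deleting a fraction of the training data changes the loss by at most a proportional amount; the data remain arbitrary. Both logarithms in the bound can then be replaced by $\ln\ln\min(M,q)$. If the fit depends on the data through $d$ bounded sample moments, they can also be replaced by $\ln d$. For well-conditioned autoregressions of a fixed order, the regret is therefore $O(\sqrt{Mn})$, with no logarithm of $n$, $M$ or $q$. The smaller of our two bounds is optimal, including its leading constant.

§2 sets up the problem and two standard tools. §3.1 measures the size of the ensemble. The upper and lower bounds follow in §§3.2–3.3, and §3.4 treats exp-concave losses. §4 works out the case of autoregressions, and §5 relates the results to earlier work.

## 2 Setting and Notation

At each time $t=1,\dots,n$, the experts make predictions $f_{i,t}$ in a convex set, the forecaster predicts $\hat p_t$, and Nature reveals $y_t$. The loss $\ell$ is convex in the prediction. Except in §3.4, it takes values in $[0,1]$. Write $\ell_{i,t}=\ell(f_{i,t},y_t)$.

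Expert $i$ has start date $s_i=(i-1)\tau$. At time $t$ it is fitted to the **window** $s_i+1,\dots,t-1$, of length $a_{i,t}=t-1-s_i$. The first expert is present from the beginning, and the others enter after one epoch of training. There are thus $q_t=\max(1,\lfloor (t-1)/\tau\rfloor)$ experts at time $t$. We assume $q=q_n\ge2$, so that $q\tau<n\le(q+1)\tau$. For convenience, an expert which has not yet entered copies the prediction of expert $q_t$.

The **tracking regret** against a sequence with $i_t\le q_t$ is

$$R(i_1^n)=\sum_{t=1}^n\big(\ell(\hat p_t,y_t)-\ell_{i_t,t}\big).$$

We allow at most $m$ switches, with $1\le m<n$, and put $M=m+1$ and $h=\lceil n/M\rceil\le 2n/M$. Constants in $O(\cdot)$ are absolute unless we say otherwise, and $\|\cdot\|$ is the maximum norm.

### 2.1 Stable refitting

The ensemble is **stable**, with constant $C\ge1$, if

$$|\ell_{i,t}-\ell_{j,t}|\le C\,\frac{s_j-s_i}{a_{i,t}}\qquad(i<j\le q_t).\tag{1}$$

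The ratio is the fraction of expert $i$'s data which expert $j$ lacks. For bounded losses, (1) holds whenever deleting one of $a$ observations changes the loss by $O(1/a)$, as in uniform stability [3].

We have a **$d$-moment ensemble** if there are statistics $\phi_t\in[-1,1]^d$, known to the forecaster after step $t$, whose means $\mu_{i,t}$ over the experts' windows satisfy

$$|\ell_{i,t}-\ell_{j,t}|\le \tfrac C2\,\|\mu_{i,t}-\mu_{j,t}\|\qquad(i<j\le q_t).\tag{2}$$

This implies (1). When only (1) is assumed we write $d=\infty$. Our upper bounds need these conditions only along the realized sequence.

For a **run** $J=\{i,\dots,j\}$ of consecutive experts, let $\omega_t(J)$ be the largest difference between their losses at time $t$. By (1) and the copying convention,

$$\omega_t(J)\le C\min\Big(1,\frac{s_j-s_i}{a_{i,t}}\Big)\ \text{ if }a_{i,t}\ge1,\qquad \omega_t(J)=0\ \text{ otherwise}.\tag{3}$$

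### 2.2 The basic forecasters

**The tree forecaster.** Put a run of experts at the leaves of a binary tree. Each internal node $v$ gives weights $\theta_t$ and $1-\theta_t$ to its children, and so defines a weighted average of the experts below it. Let $L_t(v)$ be the same weighted average of their losses. By convexity, this bounds the loss of the node's prediction.

Let $g_t$ be the value of $L_t$ at the first child minus that at the second, so $|g_t|\le\omega_t(v)$. The node runs gradient descent [22]: $\theta_{t+1}$ is $\theta_t-\gamma_tg_t$, clipped to $[0,1]$.

**Lemma 1.** *If $\gamma_t$ is monotone on a time interval $I$, then for either child $v'$ of $v$,*

$$\sum_{t\in I}\big(L_t(v)-L_t(v')\big)\le\max_{t\in I}\frac1{2\gamma_t}+\frac12\sum_{t\in I}\gamma_tg_t^2 .$$

**Proof.** The summand is $g_t(\theta_t-\theta^*)$ for a fixed $\theta^*\in\{0,1\}$. With $D_t=(\theta_t-\theta^*)^2\in[0,1]$, it is at most $(D_t-D_{t+1})/(2\gamma_t)+\gamma_tg_t^2/2$. Sum by parts. $\Box$

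The regret of a node against a leaf is the sum of these regrets along the path between them.

**The floored forecaster** (after [14, 4]). Given $N$ experts with losses $L_{k,t}\in[0,1]$, and settings $\eta,\epsilon>0$, let $\zeta=\epsilon/((1+\epsilon)N)$. Start with uniform weights and update by

$$w_{k,t+1}=\max\big(\zeta,\ z_t\,w_{k,t}e^{-\eta L_{k,t}}\big),$$

where $z_t$ makes the weights sum to one. Predict with the floor removed, using the probabilities $p_{k,t}=(1+\epsilon)(w_{k,t}-\zeta)$.

**Lemma 2.** *For every interval $I$ and every $k$,*

$$\sum_{t\in I}\big(\langle p_t,L_t\rangle-L_{k,t}\big)\le(1+\epsilon)\Big(\frac{\ln(1+N/\epsilon)}{\eta}+\frac{\eta|I|}8\Big).$$

**Proof.** Let $u=\zeta\mathbf 1+e_k/(1+\epsilon)$. This is a probability vector, and $p_t-e_k=(1+\epsilon)(w_t-u)$. Let $w'$ be the normalized multiplicative update of $w_t$, and let $D$ be relative entropy. By Hoeffding's lemma,

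$$\eta\langle w_t-u,L_t\rangle\le D(u\|w_t)-D(u\|w')+\eta^2/8 .$$

The numbers $r_j=\ln(w_{j,t+1}/w'_j)$ exceed their minimum only where $w_{j,t+1}=\zeta\le u_j$. Hence

$$D(u\|w')-D(u\|w_{t+1})=\langle u,r\rangle\ge\langle w_{t+1},r\rangle=D(w_{t+1}\|w')\ge0.$$

Now telescope, using $D(u\|w_t)\le\ln(u_k/\zeta)=\ln(1+N/\epsilon)$. $\Box$

## 3 Forecasters for Refitted Ensembles

Define

$$K=\max\big(3,\ \min(d,\ln M,\ln q)\big),\qquad \Lambda=\lfloor\sqrt{\ln K}\rfloor .$$

Cut time into at most $M$ **periods** of $h$ steps, and group these into at most $2M/\Lambda$ **blocks** of $\Lambda$ periods. The last period and the last block may be short.

### 3.1 Measuring the ensemble

Fix a block beginning at time $t_0+1$. Only experts with $s_i<t_0+\Lambda h$ matter during it. Write $a_i=t_0-s_i$, which may be negative.

A **ruler** for the block is a list of positions $0=x_1<x_2<\cdots$ for these experts, computed at time $t_0$, with the following property. Whenever a run $J=\{i,\dots,j\}$ has $\delta=x_j-x_i<1$, every period $P$ of the block satisfies

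$$\sum_{t\in P}\omega_t(J)^2\le4C^2h\,\delta^{2/3}.\tag{4}$$

The last position is the ruler's **length**. It will play the part of the number of experts.

**Lemma 3.** *For a stable ensemble, the spacings $x_{i+1}-x_i=\tau/\max(a_i,h,\tau)$ define a ruler of length at most $\Lambda+3+\ln\min(M,q+1)$.*

**Proof.** Let $j>i$ and $W=s_j-s_i\ge\tau$. The spacings are non-decreasing, so $W\le\delta\max(a_i,h,\tau)$. Since $\delta<1$, the maximum cannot equal $\tau$.

If $a_i\ge h$, then $W\le\delta a_i$, and (3) gives $\omega_t(J)\le C\delta$ throughout the block. Otherwise $W\le\delta h$, and

$$\sum_t\omega_t(J)^2\le C^2\sum_{a\ge1}\min(1,W/a)^2\le2C^2W\le2C^2h\delta .$$

Either way (4) holds.

Let $\bar h=\max(h,\tau)$. At most $1+(\bar h+\Lambda h)/\tau$ experts have $a_i\le\bar h$, and they contribute at most $\Lambda+2$ to the length. By comparison with an integral, the others contribute at most $1+\ln(n/\bar h)$. Finally, $n/\bar h\le\min(M,q+1)$. $\Box$

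Lemma 3 allows each doubling of the window to produce a new forecast. A sample mean can behave like this at a given time, but it cannot do so at most times. To make this precise, for a sequence $(z_k)$ write

$$\operatorname{var}_3(z)=\sup_{k_0<k_1<\cdots}\ \sum_l\|z_{k_l}-z_{k_{l-1}}\|^3 .$$

We use the variational inequality of Jones, Kaufman, Rosenblatt and Wierdl [15, Theorem B], which extends one of Bourgain [2]. There is an absolute constant $c_0$ such that every real sequence $(\psi_p)_{p\in\mathbb Z}$ satisfies

$$\sum_{p}\operatorname{var}_3\Big(\big(\tfrac1k\textstyle\sum_{j=0}^{k-1}\psi_{p-j}\big)_{k\ge1}\Big)\le c_0\displaystyle\sum_p|\psi_p|^3 .\tag{5}$$

**Lemma 4.** *A $d$-moment ensemble has rulers whose length, averaged over the $n$ time steps, is $O(d\Lambda)$.*

**Proof.** *Construction.* Call expert $i$ old if $a_i\ge h$, and young otherwise. For old experts, let $\nu_i$ be the mean of $\phi_{s_i+1},\dots,\phi_{t_0}$, and set

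$$U_i=\operatorname{var}_3(\nu_1,\dots,\nu_i),\qquad x_i=U_i+\Lambda h\,(1/a_i-1/a_1).$$

Put the first young expert one unit beyond the last old one, or at $0$ if there is none. Space the young experts as in Lemma 3. The length is at most $U+2\Lambda+3$, where $U$ is the last $U_i$, or $0$ if there is none.

*Property (4).* A run with $\delta<1$ is all young or all old. The proof of Lemma 3 covers the first case, so let $k<k'$ lie in an old run. Appending $k$ and $k'$ to a chain shows that $\|\nu_k-\nu_{k'}\|^3\le U_{k'}-U_k\le\delta$.

After $r<\Lambda h$ further observations with mean $\chi$, expert $k$ has moments $(1-\lambda_k)\nu_k+\lambda_k\chi$, where $\lambda_k=r/(a_k+r)$. Moreover $|\lambda_k-\lambda_{k'}|\le\Lambda h\,|1/a_k-1/a_{k'}|\le\delta$. The two experts' moments therefore differ by at most $\delta^{1/3}+2\delta$. By (2), $\omega_t(J)\le\frac32C\delta^{1/3}$, which gives (4).

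*Average length.* Let $A(a)$ be the mean of the last $a$ statistics up to time $t_0$. Then $\|A(a)-A(a')\|\le2(a'-a)/a'$ for $a<a'$. Put $V=\operatorname{var}_3\big((A(kh))_{1\le k\le t_0/h}\big)$.

Take any increasing chain of window lengths $a\ge h$, and label each by $k=\lfloor a/h\rfloor$. The steps within label $k$ move $A$ by a total of at most $2/k$, so their cubes sum to at most $8/k^3$. At most one step leaves label $k$, say for label $k'$. It moves $A$ by at most $\|A(kh)-A(k'h)\|+4/k$. Using $(x+y)^3\le4x^3+4y^3$,

$$U\le4V+264\sum_{k\ge1}k^{-3}\le4V+320 .$$

Now apply (5) to each coordinate, taking $\psi_p$ to be its mean over the $p$th complete period, and zero for other $p$. Every block starts at a period boundary, so the sum of $V$ over the blocks is at most $c_0dM$. A block takes up a fraction at most $\Lambda h/n\le2\Lambda/M$ of the time. The time-average of $U$ is thus at most $8c_0d\Lambda+320$. $\Box$

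### 3.2 Regret bound for the ruler forecaster

The **ruler forecaster** starts its weights afresh in each block $b$, as follows.

1. It builds the ruler of Lemma 4 if $d<\ln\min(M,q)$, and that of Lemma 3 otherwise.
2. Experts whose positions have the same integer part form a **cell**. Repeatedly bisecting the unit interval, and ignoring empty halves, turns each cell into a binary tree.
3. Each cell runs the tree forecaster with $\gamma_t=(2G_t)^{-1/2}$. Here $G_t$ is the sum of the node's $g^2$ over the current period, up to and including time $t$. The node makes no update while $G_t=0$.
4. The floored forecaster combines the $N_b$ cells, using their losses $L_t$, with

$$\epsilon=\frac1\Lambda,\qquad\eta_b=\frac{\ln(1+\Lambda N_b)}{\rho},\qquad\rho=\sqrt{\frac{n\ln K}{8M}} .$$

The forecaster does not need to know $C$. Combining the experts takes $O(q\ln q)$ operations per step. The ruler of Lemma 4 takes a further $O(dq^2)$ per block, by dynamic programming.

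**Theorem 1.** *For any $d$-moment ensemble with $d\le\infty$, and any expert sequence with at most $m$ switches, the ruler forecaster has*

$$R(i_1^n)\le\sqrt{\frac{Mn}2\ln K}+\big(12\log_2C+O(1)\big)\sqrt{Mn}.$$

*Comment:* Lemma 4 controls only the average number of cells, and the comparison sequence could save its switches for the blocks with the most cells. The choice of $\eta_b$ makes a switch cost the same in every block.

**Proof.** By convexity, the regret is at most the sum of two terms. One compares the cell containing $i_t$ with $i_t$, and the other compares the floored forecaster with that cell.

*Within cells.* Let $G$ be a node's total of $g_t^2$ over a period. Since $\sum_t g_t^2/\sqrt{G_t}\le2\sqrt G$, Lemma 1 bounds the node's regret on any sub-interval of the period by $\sqrt{2G}$. A node reached after $k$ bisections has $G\le h\min(1,4C^22^{-2k/3})$, by (4) and the boundedness of the loss. On any such sub-interval, the regret of a cell against any of its members is therefore at most

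$$\sqrt{2h}\sum_{k\ge0}\min(1,2C\,2^{-k/3})\le3\log_2(8C)\sqrt{2h}.$$

Switches and period boundaries cut time into at most $2M$ intervals. The total is at most $12\log_2(8C)\sqrt{Mn}$.

*Between cells.* Switches and block boundaries cut time into at most $M(1+2/\Lambda)$ intervals. If block $b$ has $n_b$ steps, Lemma 2 bounds the total regret by

$$\Big(1+\frac1\Lambda\Big)\Big[M\Big(1+\frac2\Lambda\Big)\rho+\frac1{8\rho}\sum_bn_b\ln(1+\Lambda N_b)\Big].\tag{6}$$

Now $N_b$ is at most one plus the length of the ruler, so $\sum_bn_bN_b/n=O(K\Lambda)$ by Lemma 3 or Lemma 4. By Jensen's inequality, the sum in (6) is at most $n(\ln K+O(\Lambda))$. Substituting $\rho$, we find that (6) is at most $(1+O(1/\Lambda))\sqrt{(Mn/2)\ln K}$. Since $\Lambda\ge\frac12\sqrt{\ln K}$, the theorem follows. $\Box$

*Remark 1:* The forecaster need not know $m$. Run a copy for each $m$, and combine the copies by exponential weighting, with initial weights proportional to $1/(m(m+1))$ and learning rate $n^{-1/2}$. This adds at most $\sqrt n\,(2\ln M+1/8)=O(\sqrt{Mn})$ to the regret.

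### 3.3 A matching lower bound

**Theorem 2.** *Fix $n$, $\tau$, $m$ and $d\le\infty$, with $n\ge MK^2$. There are a convex loss with values in $[0,1]$ and a $d$-moment fitting rule with $C=8$ such that every forecaster has*

$$R(i_1^n)\ge\sqrt{\frac{Mn}2\ln K}-O(\sqrt{Mn})$$

*for some data and some expert sequence with at most $m$ switches.*

**Proof.** Let $r=\min(\lfloor d/2\rfloor,\lfloor\log_{64}\min(M,q)\rfloor)\le K$. If $r=0$, then $K$ is bounded and a constant loss will do. Otherwise $\ln r\ge\ln K-O(1)$.

*The rule.* An observation is $y_t=(\phi_t,\xi_t)$, where $\phi_t\in\{\pm1\}^{2r}$ consists of $r$ pairs of coordinates and $\xi_t\in\{\pm1\}^r$. Predictions lie in the unit $\ell_1$ ball of $\mathbb R^r$, and the loss is $(1-\langle f,\xi_t\rangle)/2$.

Let $E_k$ be the set of $\mu\in[-1,1]^{2r}$ in which some coordinate of pair $k$ has absolute value $1$, while all coordinates of earlier pairs have absolute value at most $1/2$. These sets are at distance at least $1/2$ from one another. An expert with window mean $\mu$ predicts $F(\mu)$, where

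$$F_k(\mu)=\max\big(0,\ 1-4\operatorname{dist}(\mu,E_k)\big).$$

At most one coordinate of $F(\mu)$ is non-zero. Hence $\|F(\mu)-F(\mu')\|_1\le8\|\mu-\mu'\|$, and (2) holds with $C=8$. On $E_k$ the prediction is the basis vector $e_k$.

*The data.* Put $h_0=\lfloor n/M\rfloor\ge r^2$ and $H_k=8^k\max(h_0,\tau)$. Since $H_0\le n/\min(M,q)$, we have $H_r\le8^{-r}n$. Pair $k$ consists of two square waves, each changing sign every $H_k$ steps, and offset from each other by $H_k/2$. The coordinates of the $\xi_t$ are independent fair signs, so every forecaster has expected loss $n/2$.

Consider a window whose length lies in $[2H_{k-1},4H_{k-1}]$. It contains at most one sign change of pair $k$, so one wave of that pair is constant on it. Each earlier wave sums to at most $H_{k-1}$ in absolute value over the window. The window's mean therefore lies in $E_k$.

*The comparison sequence.* Mark off $M$ consecutive stretches of $h_0$ steps. Call a stretch late if it begins after time $H_r$. At most $\lceil H_r/h_0\rceil\le3M8^{-r}$ stretches are not late.

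At the start of a late stretch, for each $k\le r$, some expert has a window length in $[2H_{k-1},2H_{k-1}+\tau)$. That expert has entered, and it predicts $e_k$ throughout the stretch. Follow expert 1 until the first late stretch. In each late stretch follow the best of these $r$ experts, and keep the last choice for any leftover steps. This makes at most $m$ switches. Each late stretch contributes expected regret $\frac12\mathbb E\max_kS_k$, where the $S_k$ are independent sums of $h_0$ fair signs. The other steps contribute zero.

We claim that $\mathbb E\max_kS_k\ge\max(0,z-4)\sqrt{h_0}$, where $z=\sqrt{2\ln r}$. This is trivial for $z\le4$. For $z>4$, the Berry–Esseen theorem gives

$$\Pr\big(S_k>(z-2)\sqrt{h_0}\big)\ge\frac{e^{-(z-1)^2/2}}{\sqrt{2\pi}}-\frac1{\sqrt{h_0}}\ge\frac{e^z/5-1}r\ge\frac zr .$$

Thus $\mathbb E\max_kS_k\ge(z-2)(1-e^{-z})\sqrt{h_0}-\mathbb E|S_1|$, which proves the claim.

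Since $\sqrt{h_0}\ge(1-K^{-2})\sqrt{n/M}$, the expected regret is at least

$$\tfrac12(1-3\cdot8^{-r})(1-K^{-2})\max(0,z-4)\sqrt{Mn}\ \ge\ \sqrt{\tfrac{Mn}2\ln K}-O(\sqrt{Mn}).$$

Some realization of the signs attains this. $\Box$

**Corollary 1.** *Fix $C\ge8$, and let $q\ge16$ and $n\ge MK^2$. In the worst case over losses and $d$-moment rules, the minimax tracking regret is $\Theta(\sqrt{Mn\ln K})$. As $K\to\infty$ it is $(1+o(1))\sqrt{(Mn/2)\ln K}$.*

**Proof.** It remains only to give a lower bound of order $\sqrt{Mn}$, to cover bounded $K$. Choose a start date $s\in[n/2,9n/16]$ and let $\phi_t=\mathbf 1_{\{t>s\}}$. Each expert predicts its window mean, and the loss is $(1-f\xi_t)/2$, with fair signs $\xi_t$.

During the last quarter of the series, the expert started at $s$ predicts $1$, while expert 1 predicts at most $1/2$. Follow the better of the two on each of the last $m$ stretches of $\lfloor n/(4m)\rfloor$ steps. By Khinchine's inequality, each stretch yields expected regret of order $\sqrt{n/m}$. $\Box$

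### 3.4 Regret bounds for exp-concave losses

Now suppose that $e^{-\eta\ell(\cdot,y)}$ is concave, as it is for logarithmic loss and for bounded squared error. The loss need no longer lie in $[0,1]$. Here we can afford only constant regret per segment inside a cell, so the cells must be narrower.

Use one complete binary tree on experts $1,\dots,2^{\lceil\log_2q\rceil}$. A node $v$ with $2^k$ leaves, of which the oldest is $i$, has **width** $W=2^k\tau$ and **age** $\bar a=t-s_i$. Its start dates span at most $W-1$, so (3) gives $\omega_t(v)\le CW/\bar a$ when $\bar a\ge1$. Define the decreasing function

$$\kappa(\bar a)=\sqrt{\min(\bar a,h)}\,/\,\bar a .$$

From age 1 onwards, each node updates with $\gamma_t=1/(CW\kappa(\bar a))$.

Call a node of positive age **tight** if it is a leaf or if $W\kappa(\bar a)\le1/2$. For each expert present at time $t$, take the highest tight node containing it, and let $\mathcal P_t$ be the set of these nodes.

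We run fixed shares on the predictions of all the nodes, with losses $L_t(v)$ and learning rate $\eta$. Initially all the weight is on the single member of $\mathcal P_1$. After each multiplicative update, a share $\alpha=m/(2n)$ of every weight is redistributed evenly over $\mathcal P_{t+1}$ alone.

**Theorem 3.** *For any stable ensemble, and any expert sequence with at most $m$ switches, this forecaster has*

$$R(i_1^n)\le\frac m\eta\Big(\ln\frac nm+\ln\min\Big(q,\ \sqrt{\frac nm}\,\ln(2M)\Big)+O(1)\Big)+5CM .$$

**Proof.** *Within a tight node.* Suppose a node has age $\bar a_0\ge1$ at the start of an interval $I$. By Lemma 1, its regret on $I$ against either child is at most

$$\frac{CW}2\Big(\kappa(\bar a_0)+\sum_{t\in I}\frac1{\bar a_t\sqrt{\min(\bar a_t,h)}}\Big)\le CW\kappa(\bar a_0)\Big(2+\frac{|I|}{2h}\Big).$$

Indeed, the terms with $\bar a_t<h$ sum to at most $3\kappa(\bar a_0)$, and each other term is at most $\kappa(\bar a_0)/h$.

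If an internal node is tight at the start of $I$, then $W\le\bar a_0/2$. Its descendants then have ages in $[\bar a_0/2,\bar a_0]$, and so values of $\kappa$ at most $2\kappa(\bar a_0)$. The widths along any downward path sum to at most $2W$. The node's regret on $I$ against any of its leaves is therefore at most $C(4+|I|/h)$.

*Counting nodes.* The members of $\mathcal P_t$ are disjoint, and none of their proper ancestors is tight. So $|\mathcal P_t|$ is at most $q$, and also at most one plus the number of non-tight nodes of positive age.

A non-tight node of width $W$ has age at most $\min(4W^2,2W\sqrt h,n)$. Ages at that width are spaced $W$ apart, so there are at most $1+\min(4W,2\sqrt h,n/W)$ such nodes. There are at most $\log_2(2Mh)$ widths. Over the widths below $\sqrt h$ or above $n/\sqrt h$, the minima sum geometrically to $O(\sqrt h)$. At most $\log_2(2M)$ widths lie in between. Hence

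$$N:=\max_t|\mathcal P_t|\le\min\big(q,\ O(\sqrt h\,\ln(2M))\big).$$

*Between nodes.* As in [13, 20], the weights are those of exponential weighting over node sequences. The initial weights of the sequences come from the Markov chain which stays put with probability $1-\alpha$, and otherwise jumps to a uniform member of $\mathcal P_{t+1}$. By exp-concavity, the regret against a node sequence with initial weight $\pi$ is at most $\eta^{-1}\ln(1/\pi)$.

At the start of each segment of $i_1^n$, choose the member of $\mathcal P_t$ containing $i_t$, and keep it for the whole segment. Then $\pi\ge(\alpha/N)^m(1-\alpha)^n$, so $\ln(1/\pi)\le m\ln(2nN/m)+m$. The regret within these nodes is at most $4CM+Cn/h\le5CM$. $\Box$

The next theorem shows that, for logarithmic loss ($\eta=1$) and fixed $C\ge4$, this is optimal to within $\ln\ln(2M)+O(1)$ per switch. A single sample mean is enough.

**Theorem 4.** *Let $q\ge16$ and $n\ge6m$. Under logarithmic loss there is a 1-moment rule with $C=4$ against which every forecaster has worst-case tracking regret at least*

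$$m\Big(\ln\frac nm+\ln\min\Big(q,\sqrt{\frac nm}\Big)-O(1)\Big).$$

**Proof.** Let $y_t=(\phi_t,\xi_t)\in\{0,1\}^2$, with only $\xi_t$ being predicted. An expert with window mean $\mu$ gives probability $f=1/4+\mu/2$ to $\xi_t=1$, so (2) holds with $C=4$.

Put $T=\lfloor n/3\rfloor\ge n/4$ and $\phi_t=\mathbf 1_{\{t>T\}}$. After time $2T$, every expert with start date $s\le T$ has entered, and has $\mu=(t-1-T)/(t-1-s)$. The predictions of two such experts differ by at least $|s-s'|/(8n)$.

Let $r=\lfloor n/(6m)\rfloor$, and let $\Delta$ be the least multiple of $\tau$ which is at least $n/\sqrt r$. Let $\mathcal S_0$ be the set of multiples of $\Delta$ in $[0,n/16]$, so that $|\mathcal S_0|\ge\min(q,\sqrt r)/32$. Let $\mathcal S_1\subset[n/8,n/4]$ be a translate of $\mathcal S_0$ by a multiple of $\tau$.

After time $2T$, mark off $m$ pairs of stretches, each stretch having $r$ steps. Consider the sequences which begin with expert 1 and make their $k$th switch in the first stretch of pair $k$. This switch happens at some time $T_k$, and goes to the $j_k$th start date in $\mathcal S_{k\bmod2}$. The set $\mathcal U$ of such sequences has $(r|\mathcal S_0|)^m$ members.

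Take $u,u'\in\mathcal U$. Between $T_k$ and $T'_k$, their predictions differ by at least $1/128$. On the second stretch of pair $k$, they differ by at least $|j_k-j'_k|/(8\sqrt r)$. Therefore

$$\sum_t(f_t-f'_t)^2\ge2^{-14}\sum_k\big(|T_k-T'_k|+|j_k-j'_k|\big).$$

Let $P_u$ be the product law for $\xi_1^n$ given by the predictions of $u$. The affinity $B(u,u')=\sum_\xi\sqrt{P_u(\xi)P_{u'}(\xi)}$ is at most $\exp(-\frac12\sum_t(f_t-f'_t)^2)$. Summing $2m$ geometric series gives $\sum_{u'}B(u,u')\le e^{O(m)}$.

Draw $u$ uniformly, and draw $\xi_1^n$ from $P_u$. The uniform mixture of the $P_u$ minimizes the expected loss. Following [11], every forecaster's expected regret against $u$ is then at least

$$\ln|\mathcal U|-\mathbb E\ln\sum_{u'}\frac{P_{u'}}{P_u}\ \ge\ \ln|\mathcal U|-2\,\mathbb E\ln\sum_{u'}\sqrt{\frac{P_{u'}}{P_u}}\ \ge\ \ln|\mathcal U|-2\max_u\ln\sum_{u'}B(u,u').$$

The last step is Jensen's inequality. The right-hand side is $\ln|\mathcal U|-O(m)$, as required. $\Box$

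*Remark 2:* These results bear on the question in [20] of how to choose the epoch length. Taking $\tau=1$ gives the richest comparison class. For general convex losses, the regret bound stops growing as $\tau$ falls below $n/M$. For exp-concave losses, it stops growing, apart from the $m\ln\ln(2M)$ term, below $\tau=\sqrt{nm}$. Beyond these points, shorter epochs cost only computation.

## 4 Example: Autoregressive Forecasting

The experts used for GDP in [20] are linear autoregressions. Scale the series to $[-1,1]$ and let $X_t=(y_{t-1},\dots,y_{t-p})$, padded with zeros at the start. Let $\phi_t$ list the entries of $X_ty_t$ and the upper triangle of $X_tX_t^\top$, so that $d=p(p+3)/2$.

An expert whose window means are $b$ and $\Sigma$ estimates $\beta=(\Sigma+\lambda I)^{-1}b$, and predicts $\langle\beta,X_t\rangle$ clipped to $[-1,1]$. Let $\lambda_0\in(0,1]$ be a lower bound on the eigenvalues of $\Sigma+\lambda I$, over all the experts' windows of length at least $\tau$. For ridge regression we may take $\lambda_0=\min(\lambda,1)$. For ordinary least squares, $\lambda=0$ and $\lambda_0$ is a property of the realized data.

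Suppose two experts' moments differ by at most $\Delta$. We have

$$\beta-\beta'=(\Sigma+\lambda I)^{-1}\big[(b-b')-(\Sigma-\Sigma')\beta'\big],\qquad\|\beta'\|_2\le\sqrt p/\lambda_0 .$$

Their predictions therefore differ by at most $(p/\lambda_0)(1+p/\lambda_0)\Delta$. For any 1-Lipschitz convex loss with values in $[0,1]$, such as rescaled absolute or quantile loss, (2) holds with $C=4(p/\lambda_0)^2$. Theorem 1 gives

$$R(i_1^n)=O\big(\sqrt{Mn}\,\ln(2p/\lambda_0)\big).$$

This holds for every epoch length, and the forecaster does not need to know $\lambda_0$. For squared error with a known $\lambda_0$, Theorem 3 also applies. The gains are asymptotic: our constants are too large to say anything about a series of 252 quarters.

## 5 Discussion

### 5.1 Related Work

The closest work is that of Mourtada and Maillard [17], who extend [20] to arbitrary arrival times without tuning. With one new expert per step and $m$ switches to incumbent experts, their bound for exp-concave losses is $(2m+2)\eta^{-1}\ln n$. For general convex losses, Pasteris et al. [18] attain $O(\sqrt{Mn\ln q})$, and also adapt to unequal segment lengths. Both papers allow arbitrary experts. Theorems 1 and 3 improve on these worst-case rates by using the way the experts were built.

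Geometrically spaced windows are familiar from Hazan and Seshadhri [12] and György, Linder and Lugosi [10]. Wang, Goude and Yao [21] use a geometric grid of forgetting factors. In those papers a small ensemble is a device for competing with some other class, against which the base learners have low regret. We compete with every refit, and assume nothing about how well any of them forecasts. In econometrics, Pesaran and Timmermann [19] study combinations of estimation windows under structural breaks.

Our trees are a form of chaining, which Cesa-Bianchi and Lugosi [6] brought to individual sequences. Placing a learner at each node appears in [5]. Using exponential weights at the coarse scale and gradient methods below it is the idea of Gaillard and Gerchinovitz [9]. Lemmas 1 and 2 are standard in substance. The self-tuned step sizes follow [1, 8], the weight floor is the projection of Herbster and Warmuth [14], and subtracting it amounts to using the shifted entropy of [4].

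What is new here is the determination of the ensemble's effective size, including the use of (5) to bound it on every data sequence. It matters that rulers can be computed before the losses are seen. Cohen and Mannor [7] show that when a cover of the experts is only revealed in hindsight, the regret can be polynomial in its size.

For piecewise-stationary sources with $d$ parameters, Merhav [16] found a cost of $(1+d/2)\ln n$ per change. Our constant $3/2$ agrees with this when $d=1$, but does not grow with the dimension. The refits available at any time lie along a single curve, indexed by start date.

### 5.2 Conclusion

For tracking under general convex losses, a growing ensemble of stable refits behaves in the worst case like $\min(d,\ln M,\ln q)$ unrelated experts. Under exp-concave losses it behaves like about $\min(q,\sqrt{n/m})$ of them.

Some questions remain. Our lower bounds use rules designed for the purpose, and particular estimators may be easier to track. The gap of $\ln\ln(2M)$ per switch between Theorems 3 and 4 is open. So is the right effective size for unstable procedures, such as those which select a model order within each window. For stable procedures, though, one can hedge over every possible start date for little more regret than it takes to track two experts under general convex losses.
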